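\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,bbm}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\dw}{\widehat{d}_w}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

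\title[Krylov subspaces under regularisation]{Krylov subspaces under regularisation of unbounded inverse linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
An unbounded operator has no Krylov subspace at a non-smooth datum. One may try to replace it with a limit, in the weak gap metric of Caruso and Michelangeli, of the closed Krylov subspaces of smooth approximating data. We ask which limits occur. For an unbounded self-adjoint operator and a datum of maximal spectral type they form an arc: the de Branges chain of the spectral measure, with its one-dimensional jumps filled by ellipsoids. If moreover the operator is non-negative and the datum is in its range, the limit is determined by one number, the limiting distance of the solution from the Krylov subspaces. For an unbounded self-adjoint operator we also find the closure of the set of all its Krylov subspaces. It consists of rational Krylov subspaces, up to a reducing summand with singular spectrum. In the absence of singular continuous spectrum we obtain all limit subspaces at every datum. Finally, for every densely defined unbounded operator with bounded inverse, Krylov solvability fails on a dense set of smooth data.
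\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A$ be a closed operator on a Hilbert space $\cH$ and consider the inverse linear problem $Af=g$, with $g\in\ran A$. Krylov methods look for $f$ in the closure of the `\emph{Krylov subspace}'
\[
 \cK(A,g)\;:=\;\spn\{g,Ag,A^2g,\dots\}\,,
\]
and the problem is called `\emph{Krylov solvable}' when a solution lies there \cite{CMN,CM-book}. For unbounded $A$ this requires a `\emph{smooth}' datum, namely one in $C^\infty(A):=\bigcap_k\mathcal{D}(A^k)$. When $g$ is not smooth, the obvious remedy is to choose smooth data $g_n\to g$ and work with $\overline{\cK(A,g_n)}$.

To compare Krylov subspaces, Caruso and Michelangeli \cite{CM} introduced the `\emph{weak gap metric}' $\dw$. They asked \cite[Sect.~2, IV]{CM} whether, along Krylov solvable regularisations, the subspaces $\overline{\cK(A,g_n)}$ have a limit independent of the sequence. The closest known facts are the following.
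\begin{itemize}
 \item[(I)] For bounded $A$ nothing is lost in the limit: if $g_n\to g$, every $\dw$-limit contains the unit ball of $\overline{\cK(A,g)}$ \cite[Lemma 7.3]{CM}.
 \item[(II)] The metric is not complete on subspaces: a limit of unit balls need not be the unit ball of a subspace \cite[Lemma 6.2]{CM}.
 \item[(III)] For unbounded self-adjoint $A$, Krylov solvability was studied in \cite{CM-unbdd} and was tied to the Hamburger moment problem by Caruso \cite{Caruso}. He also constructed a particular sequence $g_n\to g$ whose Krylov subspaces converge to a copy of the $L^2$-space of the spectral measure of $g$ \cite[Prop.~5.5]{Caruso}.
\end{itemize}

Here we ask for the set of \emph{all} limits, a question that does not seem to have been considered. It is made precise in Section \ref{sec:questions}.

In Section \ref{sec:collapse} we show that the picture in (I) breaks down for every densely defined unbounded operator with non-empty resolvent set. The subspaces $\overline{\cK(A,g_n)}$ can collapse to the line $\C g$, and the set of limits at any $g\neq0$ is connected.

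Section \ref{sec:arc} treats unbounded self-adjoint $A$. For a datum of maximal spectral type the limits form a totally ordered arc, running from $\C g$ to the reducing subspace generated by $g$ (Theorem \ref{thm:arc}). The subspaces on the arc are obtained by replacing polynomials with suitable classes of entire functions. Its other points are ellipsoids of the kind responsible for (II). In Section \ref{sec:solvability} we deduce, for injective $A$, an answer to the question of \cite{CM} quoted above, and a criterion for the continuity of $g\mapsto\overline{\cK(A,g)}$ in terms of Krylov solvability.

In Section \ref{sec:beyond} we let the datum vary freely and find every subspace that is a limit of Krylov subspaces of a fixed self-adjoint operator (Theorem \ref{thm:closure}). Here the absolutely continuous spectrum turns out to be an obstruction. As a consequence we list all limit subspaces at a given datum, with one exception: data of non-maximal type whose spectral measure is singular but not pure point. For those we prove only a necessary condition. Section \ref{sec:conclusions} collects what remains open.

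The chain of spaces of entire functions attached to a measure is due to de Branges \cite{dB}; see \cite{Romanov} for an exposition and \cite{ELW} for a general theory of convergence of chains. We use his ordering theorem. The new point in Theorem \ref{thm:arc} is that the whole chain is reached by Krylov subspaces of infinite order, with the operator held fixed.

\medskip

\textbf{Notation.} $\cH$ is complex and separable, with scalar product anti-linear in the first entry. $P_U$ is the orthogonal projection onto the closed subspace $U$, and $|a\rangle\langle b|$ is the map $y\mapsto\langle b,y\rangle a$. The norms $\|h\|_m:=\sum_{k=0}^m\|A^kh\|$ make $C^\infty(A)$ a Fr\'echet space. For $h\in\mathcal{D}(A^{N-1})$ the `\emph{finite-order}' Krylov subspace is $\cK_N(A,h):=\spn\{h,\dots,A^{N-1}h\}$. We write $P_N(h)$ and $P_\infty(h)$ for the projections onto $\cK_N(A,h)$ and $\overline{\cK(A,h)}$.

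For self-adjoint $A$, $\mu_h$ is the spectral measure of $h$, and $\cH_h:=\{\varphi(A)h\,|\,\varphi\in L^2(\mu_h)\}$ is the reducing subspace generated by $h$. The vector $g$ is of `\emph{maximal type}' if $\mu_h\ll\mu_g$ for all $h$. Such vectors are dense in $\cH$. Unless otherwise stated, `singular' refers to Lebesgue measure.

\section{Regularisation of the datum and weak gap limits}\label{sec:questions}

Let $\mathcal{C}_w(\cH)$ be the set of non-empty weakly closed subsets of the closed unit ball $B_\cH$. The metric $\dw$ is the Hausdorff distance induced by a metric for the weak topology of $B_\cH$. The space $(\mathcal{C}_w(\cH),\dw)$ is compact, and the limit of a convergent sequence $(C_n)$ consists of the weak limits of vectors $u_n\in C_n$ \cite[Theorem 5.1]{CM}. Closed subspaces are compared through their unit balls.

Limits of subspaces are conveniently encoded by operators. Let $\cP:=\{T\,|\,0\leqslant T\leqslant\one\}$, which is compact and metrisable in the weak operator topology.

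\begin{lemma}\label{lem:ellipsoids}
The map $T\mapsto T^{1/2}B_\cH$ is a homeomorphism of $\cP$ onto a compact subset of $\mathcal{C}_w(\cH)$. It sends $P_U$ to the unit ball of $U$, and the operator order to inclusion.
\end{lemma}

\begin{proof}
A closed convex set $C$ is determined by its support function $y\mapsto\sup_{u\in C}\mathrm{Re}\langle y,u\rangle$, and inclusions correspond to inequalities between support functions. For $T^{1/2}B_\cH$ this function is $\langle y,Ty\rangle^{1/2}$. This gives injectivity and the statement on the order.

Let $T_n\to T$ and let $C$ be a limit point of $T_n^{1/2}B_\cH$. Then $C$ is convex. Support functions are pointwise $\dw$-continuous, because $\langle y,\cdot\rangle$ is uniformly continuous on the weakly compact ball. Hence $C=T^{1/2}B_\cH$. The map is thus a continuous injection of a compact space.
\end{proof}

From now on all limits are taken in $\cP$. When the limit of projections is a projection, the convergence is strong. If $P_{V_n}\to T$, then
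\begin{equation}\label{eq:dist}
 \dist(y,V_n)^2\;\longrightarrow\;\langle y,(\one-T)y\rangle\qquad\forall y\in\cH\,.
\end{equation}
Thus $\dist(y,V_n)\to0$, or equivalently does so along a subsequence, exactly when $y\in\ker(\one-T)$. Note also that $U\subset\ker(\one-T)$ if and only if $T\geqslant P_U$.

For $g\in\mathcal{D}(A^m)$ define
\[
 \Lambda_m(A,g)\;:=\;\big\{\lim_n P_\infty(g_n)\;\big|\;g_n\in C^\infty(A),\ \|g_n-g\|_m\to0,\ \textrm{the limit exists}\big\}
\]
and $\Lambda(A,g):=\Lambda_0(A,g)$. A diagonal argument gives
\begin{equation}\label{eq:graph}
 \|g_n-g\|_m\to0\,,\quad T_n\in\Lambda_m(A,g_n)\,,\quad T_n\to T\qquad\Rightarrow\qquad T\in\Lambda_m(A,g)\,.
\end{equation}
In particular these sets are compact. We address three questions.

\textbf{I. Limits at a given datum.} What is $\Lambda(A,g)$?

\textbf{II. Limits and Krylov solvability.} Which limits contain the solution, and how much does the approximation error reveal about the limit?

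\textbf{III. Limits with free datum.} Which subspaces are limits of Krylov subspaces of $A$ at all? Rescaling the datum does not change its Krylov subspace, so these correspond to the projections in $\Lambda(A,0)$. For the same reason $\Lambda(A,g)\subset\Lambda(A,0)$.

\section{Collapse of Krylov subspaces for unbounded operators}\label{sec:collapse}

Unboundedness allows one to make all Krylov directions beyond a prescribed order invisible to the weak topology.

\begin{theorem}\label{thm:collapse}
Let $A$ be closed, densely defined and unbounded, with non-empty resolvent set.
\begin{itemize}
 \item[(i)] For all $h\in C^\infty(A)$, $N\geqslant1$ and $t\in[0,1]$,
 \[
  (1-t)P_N(h)+tP_{N+1}(h)\;\in\;\Lambda_{N-1}(A,h)\,.
 \]
 \item[(ii)] For every $g\neq0$ the set $\Lambda(A,g)$ is connected and contains $P_{\C g}$.
 \item[(iii)] If $A$ has an everywhere defined bounded inverse, the data for which $Af=g$ is not Krylov solvable are dense in the Fr\'echet space $C^\infty(A)$.
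\end{itemize}
\end{theorem}

For self-adjoint $A$, part (iii) reflects the classical abundance of indeterminate moment problems; compare \cite{BC}. The proof iterates the following step, which plants the example $\spn\{e_1+e_n\}$ of \cite[Lemma 6.2]{CM} at the top of a Krylov subspace.

\begin{lemma}\label{lem:step}
With $A$ as above, let $h\in C^\infty(A)$, $\dim\cK_N(A,h)=N$ and $t\in[0,1]$. There are $h_j\in C^\infty(A)$ such that $\|h_j-h\|_{N-1}\to0$, $\dim\cK_{N+1}(A,h_j)=N+1$, and
\[
 P_{N+1}(h_j)\;\longrightarrow\;(1-t)P_N(h)+tP_{N+1}(h)\,.
\]
\end{lemma}

\begin{proof}
Adding a scalar to $A$ changes neither the Krylov subspaces nor the topologies, so assume that $R:=A^{-1}$ is bounded.

Recall first that $C^\infty(A)$ is dense. Given $x_0$ and $\varepsilon>0$, the density of $\ran R$ yields vectors $x_k$ with $\|Rx_{k+1}-x_k\|\leqslant\varepsilon2^{-k-1}(1+\|R\|)^{-k}$. The limits $y_j:=\lim_kR^{k-j}x_k$ exist and satisfy $Ry_{j+1}=y_j$. So $y_0$ is smooth, and $\|y_0-x_0\|\leqslant\varepsilon$.

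Since $A$ is unbounded, there are therefore smooth unit vectors $e_j$ with $Re_j\to0$. Since $R$ is injective, $e_j\rightharpoonup0$. For $c>0$ set $h_j:=h+cR^Ne_j$. Then $\|h_j-h\|_{N-1}\to0$, whence $P_N(h_j)\to P_N(h)$ in norm. With $r:=(\one-P_N(h))A^Nh$,
\[
 r_j\;:=\;(\one-P_N(h_j))A^Nh_j\;=\;r+ce_j+o(1)\,.
\]
Thus $r_j\rightharpoonup r$ and $\|r_j\|^2\to\|r\|^2+c^2>0$, and
\[
 P_{N+1}(h_j)\;=\;P_N(h_j)+\frac{|r_j\rangle\langle r_j|}{\|r_j\|^2}\;\longrightarrow\;P_N(h)+\frac{|r\rangle\langle r|}{\|r\|^2+c^2}\,.
\]
If $r=0$ this is the claim. Otherwise it is the claim for $t=\|r\|^2/(\|r\|^2+c^2)$, which is arbitrary in $(0,1)$. The end points follow by a diagonal argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
(i) Call the operator $T$. If $\dim\cK_N(A,h)<N$, then $T=P_\infty(h)$ and there is nothing to prove. Otherwise fix $\varepsilon>0$ and a metric $d$ on $\cP$, and for $M>N$ let
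\[
 \mathcal{O}_M:=\{y\in C^\infty(A)\,|\,\dim\cK_M(A,y)=M,\ d(P_M(y),T)<\varepsilon,\ \|y-h\|_{N-1}<\varepsilon\}.
\]
This set is open for $\|\cdot\|_{M-1}$. By Lemma \ref{lem:step}, $\mathcal{O}_{N+1}\neq\emptyset$. By the same lemma with $t=0$, each point of $\mathcal{O}_M$ is a $\|\cdot\|_{M-1}$-limit of points of $\mathcal{O}_{M+1}$. We can therefore choose recursively centres $y_M$ and radii $0<\delta_M\leqslant2^{-M}$ such that the balls
\[
 D_M\;:=\;\{y\in C^\infty(A)\,|\,\|y-y_M\|_{M-1}\leqslant\delta_M\}
\]
satisfy $D_{M+1}\subset D_M\subset\mathcal{O}_M$. The centres converge in $C^\infty(A)$ to some $y\in\bigcap_MD_M$. Since $P_M(y)\to P_\infty(y)$, we get $d(P_\infty(y),T)\leqslant\varepsilon$ and $\|y-h\|_{N-1}<\varepsilon$.

(ii) For smooth $h$, the segments $[P_N(h),P_{N+1}(h)]$ with $N>m$, together with $P_\infty(h)$, form a path $\Pi_m(h)$ from $P_{m+1}(h)$ to $P_\infty(h)$. By (i),
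\begin{equation}\label{eq:path}
 \Pi_m(h)\;\subset\;\Lambda_m(A,h)\,.
\end{equation}
The set $\Lambda(A,g)$ is non-empty, by density of $C^\infty(A)$ and compactness of $\cP$. Let $T=\lim P_\infty(g_n)$ with $g_n\to g$. A subsequence of $\Pi_0(g_n)$ converges in Hausdorff distance to a compact connected set. That set contains $T$ and $P_{\C g}$, and lies in $\Lambda(A,g)$ by \eqref{eq:graph}.

(iii) Fix a smooth $h$ and $m\geqslant0$. Repeated use of Lemma \ref{lem:step} gives a smooth $v$ with $\dim\cK_{m+2}(A,v)=m+2$. Then $h+sv$ has the same property for all but finitely many $s$, so we may assume that $h$ has it. This implies $A^{-1}h\notin\cK_{m+1}(A,h)$. By (i) and \eqref{eq:dist} there are smooth $h_j$ with $\|h_j-h\|_m\to0$ and
\[
 \dist\big(A^{-1}h_j,\overline{\cK(A,h_j)}\big)\;\longrightarrow\;\dist\big(A^{-1}h,\cK_{m+1}(A,h)\big)\;>\;0\,.\qedhere
\]
\end{proof}

\section{The arc of limits for self-adjoint operators}\label{sec:arc}

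Let now $A$ be self-adjoint and $g\neq0$. For an entire function $F$ and $w\in\C$ set
\[
 F^\#(z)\;:=\;\overline{F(\bar z)}\,,\qquad(\Delta_wF)(z)\;:=\;\frac{F(z)-F(w)}{z-w}\,.
\]
A `\emph{division class}' is a linear space $\cE$ of entire functions that contains the constants and is stable under $\#$ and under all $\Delta_w$. If $\cE\subset L^2(\mu_g)$, we call the closure of $\cE(A)g:=\{F(A)g\,|\,F\in\cE\}$ a `\emph{generalised Krylov subspace}'. The family of these subspaces is denoted by $\sG(A,g)$.

Polynomials give $\cK_N(A,g)$ and $\overline{\cK(A,g)}$, whenever these are defined. The constants give the smallest member, $\C g$. The entire functions bounded on $\R$ give the largest, $\cH_g$. We fill the one-dimensional jumps by setting
\[
 \Gamma(A,g):=\left\{(1-t)P_U+tP_{U'}\;\left|\;\begin{array}{l}U,U'\in\sG(A,g),\ U\subset U',\\ \dim(U'\ominus U)\leqslant1,\ t\in[0,1]\end{array}\right.\right\}.
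\]

To measure the position in $\Gamma(A,g)$ we use an inverse problem. Fix $\zeta$ such that
\begin{equation}\label{eq:zeta}
 \textrm{either}\quad\zeta\in\C\setminus\R\,,\qquad\textrm{or}\quad\zeta=0\,,\ \ A\geqslant0\,,\ \ g\in\ran A\,.
\end{equation}
In both cases $(x-\zeta)^{-1}\in L^2(\mu_g)$. The corresponding vector $f$ is the solution in $\cH_g$ to $(A-\zeta)f=g$. In view of \eqref{eq:dist}, the continuous function
\[
 e(T)\;:=\;\langle f,(\one-T)f\rangle^{1/2}\,,\qquad T\in\cP\,,
\]
is the limiting error in the approximation of $f$.

\begin{theorem}\label{thm:arc}
Let $A$ be unbounded and self-adjoint, let $g\neq0$, and let $\zeta$ satisfy \eqref{eq:zeta}.
\begin{itemize}
 \item[(i)] $\Gamma(A,g)$ is totally ordered, and $e$ is a decreasing homeomorphism of $\Gamma(A,g)$ onto $[0,\dist(f,\C g)]$.
 \item[(ii)] $\Gamma(A,g)\subset\Lambda(A,g)$, and every other $T\in\Lambda(A,g)$ satisfies $T\geqslant P_{\cH_g}$.
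 \item[(iii)] $\Lambda(A,g)=\Gamma(A,g)$ if and only if $g$ is of maximal type.
 \item[(iv)] If $g\in\mathcal{D}(A^m)$, a point $T\in\Gamma(A,g)$ belongs to $\Lambda_m(A,g)$ if and only if $T\geqslant P_{m+1}(g)$.
\end{itemize}
\end{theorem}

Thus $\Gamma(A,g)$ is an arc, unless $g$ is an eigenvector, in which case it is a point. The theorem rests on four lemmas, which we state first.

\begin{lemma}\label{lem:evaluations}
\begin{itemize}
 \item[(i)] Let $\nu$ be a probability measure on $\R$ and $\cE\subset L^2(\nu)$ a division class. Assume that $\dist((x-z_0)^{-1},\cE)\geqslant\delta>0$ for a non-real $z_0$. Then
 \[
  \sup_{|z|\leqslant R}|F(z)|\;\leqslant\;C\,\|F\|_{L^2(\nu)}\qquad\forall F\in\cE\,,
 \]
 where $C$ depends only on $z_0$, $\delta$ and $R$.
 \item[(ii)] Each $U\in\sG(A,g)$ other than $\cH_g$ equals $\cE(A)g$ for a `\emph{complete}' division class $\cE$. By this we mean that $\cE$ is a Hilbert space for the $L^2(\mu_g)$-norm, on which point evaluations and all $\Delta_w$ are bounded.
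\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:order}
\begin{itemize}
 \item[(i)] $\sG(A,g)$ and $\Gamma(A,g)$ are totally ordered.
 \item[(ii)] Let $z_0\in\C$ with $(x-z_0)^{-1}\in L^2(\mu_g)$. The only member of $\sG(A,g)$ containing the corresponding vector is $\cH_g$.
 \item[(iii)] The function $e$ is strictly decreasing on $\Gamma(A,g)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:closed}
Let $A_n$ be self-adjoint with $A_n\to A$ in the strong resolvent sense, let $g_n\to g\neq0$, and let $V_n\in\sG(A_n,g_n)$. If $P_{V_n}\to T$, then $T\in\Gamma(A,g)$ or $T\geqslant P_{\cH_g}$.
\end{lemma}

\begin{lemma}\label{lem:fibres}
Let $(h_n)$ be a sequence in $\cH$.
\begin{itemize}
 \item[(i)] If $h_n\to g$ and $g$ is of maximal type, then $P_{\cH_{h_n}}\to P_{\cH_g}$.
 \item[(ii)] If $y_n,y_n'\in\cH_{h_n}$ converge to $y,y'$, and $\cH_y\perp\cH_{y'}$, then $\mu_y\perp\mu_{y'}$.
\end{itemize}
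\end{lemma}

\begin{remark}
Lemma \ref{lem:evaluations} is a uniform version of a classical fact in weighted approximation; see \cite{BW} and the references therein. Lemma \ref{lem:closed} is an operator form of the continuous dependence of the de Branges chain on the measure \cite{dB,ELW}. The segments in $\Gamma(A,g)$ are the counterpart of the indivisible intervals of a canonical system \cite{Romanov}. We give direct proofs. Since $A_n$ may vary in Lemma \ref{lem:closed}, the same alternative governs the finite-order Krylov subspaces of any self-adjoint discretisation converging in the strong resolvent sense.
\end{remark}

In the proofs we normalise $\|g\|=\|g_n\|=1$ and write $\mu:=\mu_g$.

\begin{proof}[Proof of Lemma \ref{lem:evaluations}]
(i) By stability under $\#$ we may assume $\im z_0>0$. Choose a unit vector $v\perp\cE$ in $L^2(\nu)$ such that $m(z):=\int\bar v\,(x-z)^{-1}\ud\nu$ satisfies $|m(z_0)|\geqslant\delta$. From $v\perp\Delta_zF$ we get
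\[
 F(z)\,m(z)\;=\;\int\frac{\bar vF}{x-z}\,\ud\nu\,,\qquad\im z>0\,.
\]
Put $\psi(z):=-\log(|m(z)|\im z)$. By the Schwarz inequality, $\psi\geqslant0$, and $\log|F(z)|\leqslant\psi(z)$ whenever $\|F\|_{L^2(\nu)}\leqslant1$. Applying this to $F^\#$ gives also $\log|F(\bar z)|\leqslant\psi(z)$.

The map $z\mapsto(z-z_0)/(z-\bar z_0)$ pulls the normalised area of the unit disc back to the density $\omega(z)=4(\im z_0)^2/(\pi|z-\bar z_0|^4)$. The sub-mean value inequality for $\log|m|$ on concentric discs, followed by monotone convergence, gives
\[
 \int_{\im z>0}\psi\,\omega\;\leqslant\;|\log\delta|+\int_{\im z>0}|\log\im z|\,\omega\;<\;\infty\,.
\]
This bounds the area integral of $\psi$ over $\{\im z>0,\ |z|\leqslant R+1\}$. The sub-mean value inequality for $\log|F|$ on discs of radius one gives the claim.

(ii) The functions $(x-z_0)^{-1}$, $z_0\notin\R$, span a dense subspace of $L^2(\mu)$. So (i) applies to any class defining $U$, and its $L^2(\mu)$-Cauchy sequences converge locally uniformly. Each $\Delta_w$ is bounded on that class: use (i) and the maximum principle where $|x-w|\leqslant1$, and $|\Delta_wF|\leqslant|F|+|F(w)|$ elsewhere. The limits of the Cauchy sequences form the required class.
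\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:order}]
(i) We use two theorems of de Branges. By \cite[Theorem 23]{dB}, a non-zero Hilbert space of entire functions is a de Branges space $\mathcal{B}(E)$ if point evaluations are continuous and the following two operations act isometrically in it: $F\mapsto F^\#$, and $F\mapsto\frac{z-\bar w}{z-w}F$ when $F(w)=0$, $w\notin\R$. By \cite[Theorem 35]{dB}, if $\mathcal{B}(E_1)$ and $\mathcal{B}(E_2)$ lie isometrically in one $L^2(\mu)$, and $E_1/E_2$ is of bounded type in the upper half-plane and has no real zeros or poles, then one space contains the other.

A complete division class satisfies the first theorem, because the second operation is $F\mapsto F+(w-\bar w)\Delta_wF$. As it contains the constants, $1/E$ belongs to the Hardy space and $E$ has no real zeros. So the second theorem applies to any two complete classes, and $\sG(A,g)$ is totally ordered.

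Consider now two segments $[P_{U_1},P_{U_1'}]$ and $[P_{U_2},P_{U_2'}]$ of $\Gamma(A,g)$. No subspace lies strictly between $U_j$ and $U_j'$. Hence $U_1'\subset U_2$, or $U_2'\subset U_1$, or the segments coincide. So $\Gamma(A,g)$ is totally ordered. The same alternatives show that if $T_1\leqslant T_2$ are distinct points of $\Gamma(A,g)$, then
\begin{equation}\label{eq:increment}
 T_2-T_1\;\geqslant\;c\,P_{V'\ominus V}\qquad\textrm{for some }c>0\textrm{ and }V\subsetneq V'\textrm{ in }\sG(A,g)\,.
\end{equation}

(ii) Suppose that $U\neq\cH_g$ contains this vector. Then the complete class $\cE$ of $U$ contains a function $F$ equal to $(x-z_0)^{-1}$ $\mu$-a.e. The entire function $G:=1-(z-z_0)F$ vanishes $\mu$-a.e., while $G(z_0)=1$. For non-real $w$, the function $\Delta_wG=-F-(w-z_0)\Delta_wF$ belongs to $\cE$ and equals $-G(w)(x-w)^{-1}$ $\mu$-a.e. So $(A-w)^{-1}g\in U$ for a dense set of $w$. This forces $U=\cH_g$, a contradiction.

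(iii) Otherwise \eqref{eq:increment} gives $V\subsetneq V'$ with $f\perp V'\ominus V$. If $V'=\cH_g$, then $f\in V$, against (ii). So $V$ and $V'$ correspond to complete classes $\cE\subsetneq\cE'$. Let $D_w$ be the compression of $\Delta_w$ to $\mathcal{M}:=\cE'\ominus\cE$. Since $\cE$ is invariant, the identity for divided differences passes to the compressions:
\[
 D_w-D_z\;=\;(w-z)D_wD_z\,.
\]
Hence the $D_w$ commute, and $(\one-sD_\zeta)(\one+sD_{\zeta+s})=\one$ for all $s\in\C$. So $D_\zeta$ is quasi-nilpotent.

The space $\mathcal{M}$ is stable under $\#$, so it is orthogonal to both $(x-\zeta)^{-1}$ and $(x-\bar\zeta)^{-1}$. Therefore
\[
 \langle G,D_wF\rangle\;=\;\int\frac{\bar GF}{x-w}\,\ud\mu\,,\qquad F,G\in\mathcal{M}\,,\quad w\in\{\zeta,\bar\zeta\}\,.
\]
Thus $D_\zeta^*=D_{\bar\zeta}$. Being normal and quasi-nilpotent, $D_\zeta$ is zero. Then $\int|F|^2(x-\zeta)^{-1}\ud\mu=0$ for all $F\in\mathcal{M}$. In both cases of \eqref{eq:zeta} this gives $\mathcal{M}=\{0\}$, a contradiction.
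\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:closed}]
Let $U:=\ker(\one-T)$ and assume $\cH_g\not\subset U$. Then $(A-z_0)^{-1}g\notin U$ for some non-real $z_0$. By \eqref{eq:dist}, $\dist((A_n-z_0)^{-1}g_n,V_n)\geqslant\delta>0$ for large $n$. Let $\mu_n$ be the spectral measure of $g_n$ for $A_n$. By Lemma \ref{lem:evaluations}, $V_n=\cE_n(A_n)g_n$ with complete classes $\cE_n\subset L^2(\mu_n)$ whose unit balls are locally bounded, uniformly in $n$.

Call a sequence $F_n\in\cE_n$, indexed by an infinite set of integers, \emph{admissible} if $\|F_n\|_{L^2(\mu_n)}$ is bounded and $F_n$ converges locally uniformly to some $F$. For $\chi\in C_c(\R)$, strong resolvent convergence gives $\chi(A_n)\to\chi(A)$ strongly and
\begin{equation}\label{eq:cutoff}
 (\chi F_n)(A_n)g_n\;\longrightarrow\;(\chi F)(A)g\qquad\textrm{in norm}\,.
\end{equation}
Hence $F\in L^2(\mu)$. Testing against the dense set of vectors $\chi(A)y$ gives $F_n(A_n)g_n\rightharpoonup F(A)g$. Call the sequence \emph{tight} if this convergence holds in norm, that is, if $\|F_n\|_{L^2(\mu_n)}\to\|F\|_{L^2(\mu)}$.

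Both properties are preserved by $\#$, and the constant sequence $1$ is tight. If $(F_n)$ is admissible, then $(\Delta_wF_n)$ is tight. Indeed, it converges locally uniformly, and $(x-w)\Delta_wF_n=F_n-F_n(w)$ is bounded in $L^2(\mu_n)$. So the tails $\int_{|x|>R}|\Delta_wF_n|^2\ud\mu_n$ are $O(R^{-2})$ uniformly in $n$, and \eqref{eq:cutoff} applies to the rest.

Let $\cE$ and $\cE'$ be the linear spans of the limits of tight and of admissible sequences, respectively. By the above they are division classes in $L^2(\mu)$, with $\Delta_w\cE'\subset\cE\subset\cE'$. By \eqref{eq:dist}, $\cE(A)g\subset U$. For any $y$, Montel's theorem extracts an admissible sequence from the functions representing $P_{V_n}y$. We have $P_{V_n}y\rightharpoonup Ty$, with norm convergence if $y\in U$. Therefore
\[
 U\;=\;\cE(A)g\,,\qquad\ran T\;\subset\;U'\;:=\;\cE'(A)g\,.
\]

Finally, let $F\in\cE'$ satisfy $u:=F(A)g\perp U$ and $F(\ii)=0$. Then $(A-\ii)^{-1}u=(\Delta_\ii F)(A)g\in U$, whence
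\[
 0\;=\;\im\langle u,(A-\ii)^{-1}u\rangle\;=\;\|(A-\ii)^{-1}u\|^2
\]
and $u=0$. As $F(\ii)=0$ is a single linear condition, $U$ has codimension at most one in $U'$. So $U'$ is closed and $U,U'\in\sG(A,g)$. The operator $T\in\cP$ is the identity on $U$ and has range in $U'$. Hence it lies on the segment $[P_U,P_{U'}]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fibres}]
Represent $A$ as multiplication by $x$ on a direct integral. Then $P_{\cH_h}$ acts on the fibre at $x$ as the projection onto $\C h(x)$. Every norm convergent sequence has an a.e.~convergent subsequence. In (i), $g(x)\neq0$ a.e., and the claim follows by dominated convergence. In (ii), $y(x)$ and $y'(x)$ are a.e.~both linearly dependent and orthogonal, so one of them vanishes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arc}]
Let $g\in\mathcal{D}(A^m)$, with $m=0$ allowed, and put $h_n:=\mathbf{1}_{[-n,n]}(A)g$. These vectors are smooth and $\|h_n-g\|_m\to0$. By the Weierstrass theorem $\overline{\cK(A,h_n)}=\mathbf{1}_{[-n,n]}(A)\cH_g$, so $P_\infty(h_n)\to P_{\cH_g}$ (compare \cite[Prop.~5.5]{Caruso}). Also $P_{m+1}(h_n)\to P_{m+1}(g)$: either $g,\dots,A^mg$ are linearly independent, or $\mu$ has finite support and eventually $h_n=g$.

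Let $0\leqslant s\leqslant e(P_{m+1}(g))$. By the intermediate value theorem there are $T_n\in\Pi_m(h_n)$ with $e(T_n)\to s$. Let $T^{(s)}$ be a limit point of $(T_n)$. Then $e(T^{(s)})=s$, and $T^{(s)}\in\Lambda_m(A,g)$ by \eqref{eq:graph} and \eqref{eq:path}. Moreover $T^{(s)}\leqslant P_{\cH_g}$, so $T^{(s)}\in\Gamma(A,g)$ by Lemma \ref{lem:closed}.

By Lemma \ref{lem:order}, $e$ is injective on $\Gamma(A,g)$. So each $T\in\Gamma(A,g)$ with $T\geqslant P_{m+1}(g)$ equals $T^{(s)}$ for $s=e(T)$, and belongs to $\Lambda_m(A,g)$. Conversely, by \eqref{eq:dist}, each $T\in\Lambda_m(A,g)$ fixes $g,\dots,A^mg$. This proves (iv).

The case $m=0$ and Lemma \ref{lem:closed} give (ii). Consequently $\Gamma(A,g)=\{T\in\Lambda(A,g)\,|\,T\leqslant P_{\cH_g}\}$ is compact, and $e$ is a continuous bijection of it onto $[0,e(P_{\C g})]$. This proves (i).

For (iii), note that $P_\infty(g_n)\leqslant P_{\cH_{g_n}}$. If $g$ is of maximal type, Lemma \ref{lem:fibres}(i) shows that every limit satisfies $T\leqslant P_{\cH_g}$, and hence lies in $\Gamma(A,g)$. If not, there is $v\neq0$ with $\mu_v$ compactly supported and $\mu_v\perp\mu$. Then
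\begin{equation}\label{eq:extra}
 \overline{\cK(A,h_n+v/n)}\;=\;\cH_{h_n}\oplus\cH_v\;\xrightarrow{\;\dw\;}\;\cH_g\oplus\cH_v\,,
\end{equation}
a limit outside $\Gamma(A,g)$.
\end{proof}

\section{Krylov solvability along regularisations}\label{sec:solvability}

We can now read off the consequences for the inverse problem. Part (ii) below answers, for injective self-adjoint operators, the question of \cite{CM} recalled in Section \ref{sec:intro}. Part (i) shows that the solvability assumption in that question cannot be dropped.

\begin{proposition}\label{prop:solvability}
Let $A$ be unbounded, self-adjoint and injective, and let $g=Af\neq0$.
\begin{itemize}
 \item[(i)] $\Lambda(A,g)$ always has more than one point.
 \item[(ii)] The subspaces $\overline{\cK(A,g_n)}$ have the same limit along all sequences $g_n\to g$ of smooth Krylov solvable data if and only if $g$ is of maximal type. The limit is then $\cH_g$.
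 \item[(iii)] Let $A\geqslant0$, let $g$ be of maximal type, and let $g_n\to g$ be smooth. Then $\overline{\cK(A,g_n)}$ is $\dw$-Cauchy if and only if $\dist(f,\overline{\cK(A,g_n)})$ converges. The limit of these distances determines the $\dw$-limit, and can be any number in $[0,\dist(f,\C g)]$.
 \item[(iv)] Let $g$ be smooth. The map $h\mapsto\overline{\cK(A,h)}$ on the Fr\'echet space $C^\infty(A)$ is $\dw$-continuous at $g$ if and only if $Af=g$ is Krylov solvable and $g$ is of maximal type.
\end{itemize}
\end{proposition}

\begin{proof}
An eigenvector of an unbounded operator is not of maximal type, so (i) follows from Theorem \ref{thm:arc}. Part (iii) follows from Theorem \ref{thm:arc} with $\zeta=0$, from \eqref{eq:dist}, and from the compactness of $\cP$.

By Lemma \ref{lem:order}(ii), a smooth non-zero $h\in\ran A$ is a Krylov solvable datum exactly when $\overline{\cK(A,h)}=\cH_h$. So the `if' part of (ii) is Lemma \ref{lem:fibres}(i). For the converse, choose $v$ in \eqref{eq:extra} with $0\notin\mathrm{supp}\,\mu_v$, as injectivity allows. Then $h_n$ and $h_n+v/n$ are Krylov solvable data with different limits.

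Continuity in (iv) means that $\bigcap_m\Lambda_m(A,g)=\{P_\infty(g)\}$. If $g$ is not of maximal type this fails by \eqref{eq:extra}. If it is, Theorem \ref{thm:arc} identifies the intersection with the part of $\Gamma(A,g)$ between $P_\infty(g)$ and $P_{\cH_g}$.
\end{proof}

\begin{example}\label{ex:helmholtz}
Let $A=\one-\ud^2/\ud x^2$ on $L^2(\R)$ and $g=e^{-|x|}$, so that $f=\frac12(1+|x|)e^{-|x|}$. The Fourier transform of $g$ is a multiple of $(1+k^2)^{-1}$. Hence $g$ is of maximal type and $\cH_g=L^2_{\mathrm{even}}(\R)$.

The entire $F\in L^2(\mu_g)$ for which $F(1+k^2)$ has exponential type at most $a$ in $k$ form a division class. The Fourier transform of $F(A)g-F(0)g$ is a multiple of $(\Delta_0F)(1+k^2)$. By the Paley--Wiener theorem, the associated subspace is
\[
 U_a\;=\;\C g+L^2_{\mathrm{even}}(-a,a)\,.
\]
A direct computation gives $\dist(f,U_a)=\frac14e^{-a}$. As $a$ ranges over $[0,\infty]$ this exhausts $[0,\dist(f,\C g)]$, so the $U_a$ are exactly the possible limits.

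A frequency cut-off of $g$ leads to $U_\infty$. Convolution with an even mollifier supported in $[-\frac1n,\frac1n]$ gives a Krylov subspace inside $U_{1/n}$, and therefore leads to $U_0=\C g$.
\end{example}

\begin{example}\label{ex:transport}
Proposition \ref{prop:solvability}(i) can fail without self-adjointness. Let $g=e^{-x}\mathbf{1}_{(0,\infty)}$ and $D=-\ii\,\ud/\ud x$ on $L^2(\R)$. As in Example \ref{ex:helmholtz}, $g$ is of maximal type, and functions of exponential type at most $a$ give the subspace $\C g+L^2(-a,a)$. These subspaces form a path from $\C g$ to $L^2(\R)$, so they exhaust $\Lambda(D,g)$.

Now let $A=\one+\ud/\ud x$ on $L^2(0,\infty)$, with domain $H^1_0(0,\infty)$. This operator has a bounded inverse. Its smooth vectors, extended by zero, are smooth for $D$ and have the same Krylov subspaces. Of the limits just found, only the one with $a=0$ lies in $L^2(0,\infty)$. So $\overline{\cK(A,g_n)}\to\C g$ for \emph{every} smooth regularisation. The limit is independent of the sequence, but it misses the solution $f=xe^{-x}$.
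\end{example}

\section{Limit subspaces beyond the arc}\label{sec:beyond}

We turn to question III, which also governs the limit subspaces containing $\cH_g$. Let $A$ be self-adjoint, $v\in\cH$, and let $Z=(z_j)$ be an empty, finite or infinite sequence of non-real numbers. The associated `\emph{rational Krylov subspace}' (compare \cite{Ruhe}) is
\[
 \cR(A,v,Z)\;:=\;\overline{\spn}\,\{v,\ (A-z_1)^{-1}v,\ (A-z_2)^{-1}(A-z_1)^{-1}v,\ \dots\}\,.
\]
For instance $Z=(\ii,-\ii,\ii,-\ii,\dots)$ gives $\cH_v$.

\begin{theorem}\label{thm:closure}
Let $A$ be self-adjoint. A closed subspace $U$ is a $\dw$-limit of finite-order Krylov subspaces of $A$ if and only if
\begin{equation}\label{eq:form}
 U\;=\;\cH_u\oplus\cR(A,v,Z)\,,\qquad\mu_u\textrm{ singular}\,,\quad\mu_u\perp\mu_v\,,
\end{equation}
where $u$ or $v$ may vanish. If $A$ is unbounded, these are also exactly the subspaces that are $\dw$-limits of subspaces $\overline{\cK(A,h)}$, $h\in C^\infty(A)$.
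\end{theorem}

\begin{theorem}\label{thm:all}
Let $A$ be unbounded and self-adjoint, let $g\neq0$, and let $U$ be a closed subspace.
\begin{itemize}
 \item[(i)] If $P_U\in\Lambda(A,g)$, then either $U\in\sG(A,g)$, or $U$ contains $\cH_g$ and has the form \eqref{eq:form}.
 \item[(ii)] If $\mu_g$ is pure point, the converse of (i) holds.
 \item[(iii)] If $\mu_g$ is not singular, then $P_U\in\Lambda(A,g)$ if and only if either $U\in\sG(A,g)$, or $g\in U=\cH_w$ for some $w$.
\end{itemize}
\end{theorem}

We work with the unitary Cayley transform $W:=(A-\ii)(A+\ii)^{-1}$. It has the same finite-order Krylov subspaces as $A$, because
\[
 \cK_N(W,h)\;=\;\cK_N\big(A,(A+\ii)^{1-N}h\big)\,.
\]
Three lemmas are needed.

\begin{lemma}\label{lem:frostman}
Let $\sigma$ be a singular probability measure on the unit circle and $G(\lambda):=\int\xi(\xi-\lambda)^{-1}\ud\sigma(\xi)$. There are $\alpha\neq0$ and distinct points $\lambda_j$ of the open unit disc, finitely or countably many, such that $G(\lambda_j)=\alpha$ and the functions $(\xi-\lambda_j)^{-1}$ span a dense subspace of $L^2(\sigma)$.
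\end{lemma}

\begin{lemma}\label{lem:necessary}
Let $U$ be a limit of finite-order Krylov subspaces, and let $U_r$ be the largest reducing subspace contained in $U$. Then $U_r=\cH_u$ for some $u$. If $U\neq U_r$, then \eqref{eq:form} holds with this $u$.
\end{lemma}

\begin{lemma}\label{lem:sufficient}
A subspace of the form \eqref{eq:form} is a limit of finite-order Krylov subspaces contained in $\cH_u\oplus\cH_v$.
\end{lemma}

\begin{remark}
Lemma \ref{lem:frostman} is a standard combination of theorems of Clark and Frostman. The principle behind Lemma \ref{lem:necessary}, that trace class decoupling into finite blocks excludes absolutely continuous spectrum, goes back to Dombrowski \cite{Dombrowski} and Simon and Spencer \cite{SS}. The summability estimate used there is Rosenblum's \cite{Rosenblum}. A related description, through inner functions, of subspaces of $L^2(\R)$ carrying a symmetric restriction of the multiplication operator is in \cite{Martin}.
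\end{remark}

\begin{proof}[Proof of Lemma \ref{lem:frostman}]
Since $\sigma$ is singular, $G=(1-\theta)^{-1}$ in the disc, with $\theta$ inner and $\theta(0)=0$. By Clark's theorem \cite{Clark}, the map
\[
 \varphi\;\longmapsto\;F(\lambda):=(1-\theta(\lambda))\int\frac{\xi\,\varphi(\xi)}{\xi-\lambda}\,\ud\sigma(\xi)
\]
is unitary from $L^2(\sigma)$ onto $H^2\ominus\theta H^2$. By Frostman's theorem \cite[Theorem II.6.4]{Garnett}, $(\theta-c)/(1-\bar c\theta)$ is a Blaschke product for all $c$ in the disc outside a set of capacity zero. Choose such a $c$ that is not a critical value of $\theta$. Let $\lambda_j$ be the zeros of $\theta-c$, all simple, and let $\alpha:=(1-c)^{-1}$.

If $F(\lambda_j)=0$ for all $j$, then $F=(\theta-c)\Phi$ with $\Phi\in H^2$. So
\[
 0\;=\;\langle\theta\Phi,F\rangle\;=\;\|\Phi\|^2-c\,\langle\theta\Phi,\Phi\rangle\,.
\]
As $|c|<1$, this gives $\Phi=0$ and hence $\varphi=0$.
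\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:necessary}]
Let $P_n\to P:=P_U$ strongly, where $P_n$ projects onto $\cK_{N_n}(W,h_n)\subset\cH_{h_n}$. By Lemma \ref{lem:fibres}(ii), vectors of $U$ generating orthogonal reducing subspaces have mutually singular spectral measures. Writing $U_r$ as an orthogonal sum of subspaces $\cH_{y_j}$, we see that $U_r=\cH_u$ for some $u$. We also see that $\mu_u\perp\mu_v$ for every $v\in U\ominus U_r$.

Set $X:=(\one-P)WP$ and $Y:=(\one-P)W^*P$, and define $X_n,Y_n$ likewise. The latter have rank at most one, hence so do $X$ and $Y$. If $X=Y=0$, then $U=U_r$.

Suppose $X=0\neq Y$. Then $W|_U$ is an isometry, and $U\ominus WU$ is spanned by one vector $v$. The Wold decomposition reads
\[
 U\;=\;U_r\oplus\overline{\spn}\{W^kv\,|\,k\geqslant0\}\;=\;\cH_u\oplus\cR(A,v,(-\ii,-\ii,\dots))\,.
\]
The vectors $W^kv$ are mutually orthogonal, so $\mu_v$ is equivalent to Lebesgue measure. Hence $\mu_u$ is singular. The case $Y=0\neq X$ is symmetric. We may thus assume that $X\neq0$ and $Y\neq0$, and we proceed in three steps.

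\emph{Step 1: absolutely continuous states leave $U$.} Choose $p,q$ with $\langle p,Xq\rangle\neq0$. Since $X_n$ has rank at most one,
\[
 \langle p,X_nq\rangle\,X_n\;=\;|X_nq\rangle\langle X_n^*p|\,.
\]
Both $X_n$ and $X_n^*$ converge strongly, so $X_n\to X$ in the trace norm $\|\cdot\|_{\mathrm{tr}}$. The same holds for $Y_n$. As $PW-WP=Y^*-X$, the operators
\[
 D_n\;:=\;W^*(P-P_n)W-(P-P_n)
\]
satisfy $\|D_n\|_{\mathrm{tr}}\to0$.

Let $y$ have spectral measure for $W$ at most $c$ times normalised arc length. By Parseval's identity $\sum_j|\langle p,W^jy\rangle|^2\leqslant c\|p\|^2$ for all $p$. Hence $\sum_j|\langle W^jy,D_nW^jy\rangle|\leqslant c\|D_n\|_{\mathrm{tr}}$, and by telescoping
\[
 \|PW^ky\|^2\;\leqslant\;\|P_nW^ky\|^2+\langle y,(P-P_n)y\rangle+c\|D_n\|_{\mathrm{tr}}\,.
\]
Let $k\to\infty$, using that $P_n$ has finite rank and $W^ky\rightharpoonup0$, and then let $n\to\infty$. By density of such $y$ in the absolutely continuous subspace $\cH_{\mathrm{ac}}$,
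\begin{equation}\label{eq:escape}
 PW^ky\;\xrightarrow{k\to\infty}\;0\qquad\forall y\in\cH_{\mathrm{ac}}\,.
\end{equation}

\emph{Step 2: decoupling.} The operator $W$ maps $U\cap\ker X$ onto $U\cap\ker Y$. Write these hyperplanes as $U\ominus\C b$ and $U\ominus\C b_*$, with unit vectors $b,b_*$. Define a unitary $S$ on $U$ by $S=W$ on $U\ominus\C b$ and $Sb=b_*$. The same construction gives a unitary $S'$ on $U^\perp$, and $W-(S\oplus S')$ has rank at most two.

The Birman--Kre\u{\i}n theorem \cite{BK} states that the wave operators of two unitaries with trace class difference exist. So if $y'\in U$ is absolutely continuous for $S$, the limit $y=\lim_kW^{-k}S^ky'$ exists and lies in $\cH_{\mathrm{ac}}$. Then $\|PW^ky\|\to\|y'\|$, and \eqref{eq:escape} gives $y'=0$. Thus $S$ has purely singular spectrum.

Let $U_0$ be the reducing subspace for $S$ generated by $b_*$. It contains $b$. On $U\ominus U_0$ one has $W^{\pm1}=S^{\pm1}$, so $U\ominus U_0\subset U_r$. Conversely, $U_r$ is orthogonal to $b$ and $b_*$ and reduces $S$. Hence $U_r=U\ominus U_0$, and $\mu_u$ is singular.

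\emph{Step 3: $U_0$ is a rational Krylov subspace.} Apply Lemma \ref{lem:frostman} to the spectral measure of $b_*$ for $S$. The vectors $y_j:=(S-\lambda_j)^{-1}b_*$ span a dense subspace of $U_0$, and $\langle b,y_j\rangle=G(\lambda_j)=\alpha$. On $U$ one has $W=S+|Wb-b_*\rangle\langle b|$. Therefore
\[
 (W-\lambda_j)\,y_j\;=\;b_*+\alpha(Wb-b_*)\,,
\]
which does not depend on $j$. With $v:=y_1$ we get $y_j=v+(\lambda_j-\lambda_1)(W-\lambda_j)^{-1}v$. Now $(W-\lambda_j)^{-1}$ is a non-constant affine function of $(A-z_j)^{-1}$, where $z_j:=\ii(1+\lambda_j)/(1-\lambda_j)$. By partial fractions, $U_0=\cR(A,v,(z_j)_{j\geqslant2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sufficient}]
The first $M$ generators of $\cR(A,v,Z)$ span the subspace $\cK_M(A,\prod_{j<M}(A-z_j)^{-1}v)$. After renaming $v$, it therefore suffices to treat $U=\cH_u\oplus\cK_M(W,v)$, with $\|u\|=1$ and $M$ equal to the dimension of the second summand. By spectral cut-offs and inner regularity, we may also assume that the spectral measures of $u$ and $v$ for $W$ have disjoint compact supports.

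Apply Lemma \ref{lem:frostman} to the spectral measure $\sigma$ of $u$. Define $J$ to be zero on $\cH_u^\perp$ and
\[
 J\varphi(W)u\;:=\;\Phi_\varphi(W)v\,,\qquad\Phi_\varphi(\eta)\;:=\;\int\frac{\xi\,\varphi(\xi)}{\xi-\eta}\,\ud\sigma(\xi)\,.
\]
Because the supports are disjoint, $J$ is bounded and $J^2=0$. One computes
\[
 \Phi_{(\xi-\lambda_j)^{-1}}(\eta)\;=\;\frac{G(\eta)-\alpha}{\eta-\lambda_j}\,,\qquad\Phi_{\xi^k}(\eta)\;=\;\eta^k\,(G(\eta)-\alpha)+p_k(\eta)\,,
\]
where $p_k$ is a polynomial with leading term $\alpha\eta^k$. For $\varepsilon>0$ and $y:=u+\varepsilon(G(W)-\alpha)v$ this gives
\[
 \begin{split}
  (W-\lambda_j)^{-1}y\;&=\;(\one+\varepsilon J)(W-\lambda_j)^{-1}u\,,\\
  W^ky\;&=\;(\one+\varepsilon J)W^ku-\varepsilon\,p_k(W)v\,.
 \end{split}
\]
So the vectors on the left, for all $j$ and $0\leqslant k<M$, have closed span $(\one+\varepsilon J)U$. Restricting to $j\leqslant n$, they span $\cK_{n+M}(W,\prod_{j\leqslant n}(W-\lambda_j)^{-1}y)$. Hence $(\one+\varepsilon J)U$ is a limit of finite-order Krylov subspaces. It tends to $U$ as $\varepsilon\to0$.
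\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
The first statement follows from Lemmas \ref{lem:necessary} and \ref{lem:sufficient}, since each $\cH_w$ is a rational Krylov subspace. Every $\overline{\cK(A,h)}$ is a limit of finite-order Krylov subspaces. Conversely, if $A$ is unbounded, then spectral cut-offs, Theorem \ref{thm:collapse}(i) and \eqref{eq:graph} give
\begin{equation}\label{eq:finite}
 P_N(h)\;\in\;\Lambda(A,h)\qquad\forall h\in\mathcal{D}(A^{N-1})\,.
\end{equation}
So the two families have the same closure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The projections in $\Gamma(A,g)$ are those onto the members of $\sG(A,g)$. By Theorem \ref{thm:arc}(ii) we need only consider $U\supset\cH_g$. Then (i) follows from Theorem \ref{thm:closure}.

For (iii), let $P_U\in\Lambda(A,g)$. Since $U_r\supset\cH_g$ is not purely singular, Lemma \ref{lem:necessary} gives $U=U_r=\cH_w$. Conversely, and for any $\mu_g$, let $g=\varphi(A)w$. The vectors $g_n:=g+n^{-1}\mathbf{1}_{\{\varphi=0\}}(A)w$ satisfy $\cH_{g_n}=\cH_w$. So $P_{\cH_w}\in\Lambda(A,g_n)$, and \eqref{eq:graph} applies.

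For (ii), let $U\supset\cH_g$ have the form \eqref{eq:form}. The case $U=U_r$ has just been treated. Otherwise Lemma \ref{lem:necessary} gives $U=\cH_g\oplus\cH_{u'}\oplus\cR(A,v,Z)$, with $\mu_g,\mu_{u'},\mu_v$ mutually singular and $\mu_{u'}$ singular. By Lemma \ref{lem:sufficient}, applied to the last two summands, it suffices to treat $U=\cH_g\oplus\cK_M(A,h)$, where $\mu_h\perp\mu_g$ and $M=\dim\cK_M(A,h)$.

By spectral cut-offs and \eqref{eq:graph}, we may assume that $\mu_g$ consists of $N$ atoms and that $\mu_h$ has compact support avoiding them. Let $q$ be the monic polynomial of degree $N$ vanishing at the atoms, and put $g_\varepsilon:=g+\varepsilon\,(1/q)(A)h$. Then $q(A)g_\varepsilon=\varepsilon h$, so
\[
 \cK_{N+M}(A,g_\varepsilon)\;=\;\cK_N(A,g_\varepsilon)+\cK_M(A,h)\;\xrightarrow{\varepsilon\to0}\;\cH_g\oplus\cK_M(A,h)\,.
\]
We conclude by \eqref{eq:finite} and \eqref{eq:graph}.
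\end{proof}

\begin{example}
Let $A$ have simple spectrum and let $y\neq0$ not be an eigenvector. The whole space is a limit of finite-order Krylov subspaces. The hyperplane $U=\{y\}^\perp$ is such a limit if and only if $A$ has no absolutely continuous spectrum. Indeed, $X$ and $Y$ have rank one here, and \eqref{eq:escape} forces $\cH_{\mathrm{ac}}=\{0\}$. Conversely, if $\cH_{\mathrm{ac}}=\{0\}$, Steps 2 and 3 apply and give \eqref{eq:form}, where $\mu_u\perp\mu_v$ follows from the simplicity of the spectrum.
\end{example}

\section{Conclusions and perspectives}\label{sec:conclusions}

For an unbounded self-adjoint operator and a rough datum, the missing Krylov subspaces are replaced by the whole arc $\Gamma(A,g)$. The arc begins with whatever finite-order Krylov subspaces exist, and only its last point contains the solution. Each of its points is reached by some regularisation, so the choice of regularisation matters: in Example \ref{ex:helmholtz} a standard mollifier reaches the worst one. The incompleteness of the weak gap metric has a natural role in this picture, since the limits that are not subspaces fill the jumps of the chain.

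Three matters are left open. When $g$ is not of maximal type and $\mu_g$ is singular but not pure point, we do not know whether the converse of Theorem \ref{thm:all}(i) holds. For data of non-maximal type we have not described the limits above $P_{\cH_g}$ that are not projections. Finally, beyond self-adjoint operators our only general result is Theorem \ref{thm:collapse}. Example \ref{ex:transport} shows that $\Lambda(A,g)$ may then reduce to a point, and it would be useful to know which operators admit a regularisation whose Krylov subspaces approach the solution.

\begin{thebibliography}{99}

\bibitem{BW}
{\sc A.~Baranov and H.~Woracek}, {\em De Branges' theorem on approximation problems of Bernstein type}, arXiv:1207.5126 (2012).

\bibitem{BC}
{\sc C.~Berg and J.~P.~R. Christensen}, {\em Density questions in the classical theory of moments}, Ann. Inst. Fourier, 31 (1981), pp.~99--114.

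\bibitem{BK}
{\sc M.~Sh. Birman and M.~G. Kre\u{\i}n}, {\em On the theory of wave operators and scattering operators}, Dokl. Akad. Nauk SSSR, 144 (1962), pp.~475--478.

\bibitem{dB}
{\sc L.~de~Branges}, {\em Hilbert spaces of entire functions}, Prentice-Hall, Englewood Cliffs, NJ, 1968.

\bibitem{Caruso}
{\sc N.~A. Caruso}, {\em Structural properties of Krylov subspaces, Krylov solvability, and applications to unbounded self-adjoint operators}, arXiv:2404.19698 (2024).

\bibitem{CM-book}
{\sc N.~A. Caruso and A.~Michelangeli}, {\em Inverse linear problems on Hilbert space and their Krylov solvability}, arXiv:2104.08133 (2021).

\bibitem{CM-unbdd}
{\sc N.~A. Caruso and A.~Michelangeli}, {\em Krylov solvability of unbounded inverse linear problems}, Integral Equations Operator Theory, 93 (2021), Paper No.~1.

\bibitem{CM}
{\sc N.~A. Caruso and A.~Michelangeli}, {\em Krylov solvability under perturbations of abstract inverse linear problems}, arXiv:2102.13626 (2021).

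\bibitem{CMN}
{\sc N.~A. Caruso, A.~Michelangeli, and P.~Novati}, {\em On Krylov solutions to infinite-dimensional inverse linear problems}, Calcolo, 56 (2019), Paper No.~32.

\bibitem{Clark}
{\sc D.~N. Clark}, {\em One dimensional perturbations of restricted shifts}, J. Analyse Math., 25 (1972), pp.~169--191.

\bibitem{Dombrowski}
{\sc J.~Dombrowski}, {\em Quasitriangular matrices}, Proc. Amer. Math. Soc., 69 (1978), pp.~95--96.

\bibitem{ELW}
{\sc B.~Eichinger, M.~Luki\'c, and H.~Woracek}, {\em Necessary and sufficient conditions for universality limits}, arXiv:2409.18045 (2024).

\bibitem{Garnett}
{\sc J.~B. Garnett}, {\em Bounded analytic functions}, Academic Press, New York, 1981.

\bibitem{Martin}
{\sc R.~T.~W. Martin}, {\em Near invariance and symmetric operators}, Oper. Matrices, 8 (2014), pp.~513--528.

\bibitem{Romanov}
{\sc R.~Romanov}, {\em Canonical systems and de Branges spaces}, arXiv:1408.6022 (2014).

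\bibitem{Rosenblum}
{\sc M.~Rosenblum}, {\em Perturbation of the continuous spectrum and unitary equivalence}, Pacific J. Math., 7 (1957), pp.~997--1010.

\bibitem{Ruhe}
{\sc A.~Ruhe}, {\em Rational Krylov sequence methods for eigenvalue computation}, Linear Algebra Appl., 58 (1984), pp.~391--405.

\bibitem{SS}
{\sc B.~Simon and T.~Spencer}, {\em Trace class perturbations and the absence of absolutely continuous spectra}, Comm. Math. Phys., 125 (1989), pp.~113--125.

\end{thebibliography}

\end{document}
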